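# A Kesten–Stigum Bound for Individual Clusters in Heterogeneous Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when one cluster can be found in a graph with independent edges whose remaining structure is unknown. The cluster holds at least a constant fraction $f$ of the $n$ vertices and misses a constant fraction. For constants $a>b$, its internal edge probabilities are arbitrary but at least $a/n$, and each of its vertices links to all outside vertices with a common probability of at most $b/n$. The probabilities among outside vertices are unrestricted. We give a polynomial-time algorithm whose output has constant expected correlation with the cluster whenever $f^2(a-b)^2>fa+(1-f)b$. The same bound holds for two clusters of unequal sizes whose between-cluster probabilities vary arbitrarily below $b/n$. No algorithm can improve the bound at $f=1/2$, and for every $f$ it is the Kesten–Stigum threshold of a block model in our class.

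## 1. Introduction

The sharpest results on graph clustering require a model of the whole graph. In practice we rarely know how many clusters there are, how large they are, or what they look like inside. How much data is needed to find a particular cluster? Does the answer depend on the rest of the graph?

Joachims and Hopcroft (2005) studied such questions for correlation clustering. Their generalized planted partition model leaves the number and sizes of the clusters open, and only bounds the mean of each edge weight. Their error bound needs a gap between the means of order $\sqrt{\ln n/n}$. As they point out, it says nothing about graphs with a constant number of edges per vertex.

This paper treats that sparse regime with a different algorithm. Consider a cluster of at least $fn$ vertices that misses a constant fraction of the graph. Suppose that its internal edge probabilities are at least $a/n$, and that each of its vertices links uniformly to the outside with probability at most $b/n$. We show that it can be weakly recovered in polynomial time if

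$$f^2(a-b)^2>fa+(1-f)b. \tag{1}$$

The graph on the outside vertices can be anything that is independent of the edges at the cluster.

For $f=1/k$, condition (1) is the Kesten–Stigum bound of the homogeneous block model with $k$ equal clusters. Decelle et al. (2011) predicted that efficient algorithms reach it. This was proved for two clusters by Massoulié (2014) and Mossel et al. (2018), and for general block models by Bordenave et al. (2015) and Abbe and Sandon (2018). Robust algorithms reach the bound when a sufficiently small fraction of the edges is corrupted (Ding et al., 2021; Mohanty et al., 2024; see also Hopkins et al., 2026). In these results almost all of the graph follows a block model.

Much larger deviations are allowed in semirandom models (Feige & Kilian, 2001), where the known conditions for weak recovery lose at least a constant factor (Guédon & Vershynin, 2016; Moitra et al., 2016). Closest to our setting, Charikar et al. (2017) recover one cluster from an otherwise adversarial directed graph when $(a-b)^2/a\gg f^{-3}\log(2/f)$. Steinhardt et al. (2018) improve this to $f^{-2}\log(2/f)$ without an efficient algorithm. Their adversary is stronger than ours, since it sees the random edges. Some restriction is necessary: Moitra et al. (2016) show that an adversary who sees the graph can move the threshold by seemingly helpful changes. Heterogeneous probabilities fixed in advance were studied by Bhaskara et al. (2024), for exact recovery of two clusters at larger degrees.

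We make three contributions. First, we prove that (1) suffices for a single cluster. This covers any number of clusters of any sizes when the between-cluster probability is uniform, and two clusters when it is only bounded above. Second, we show that a list of constant length contains, with probability close to one, a set correlated with each large cluster. Finally, we relate (1) to known lower bounds.

## 2. Weak Recovery of a Cluster

In a sparse graph a constant fraction of the vertices can be isolated, so we cannot expect vanishing error. Following Abbe and Sandon (2018), we ask for a set that is correlated with the cluster. The *advantage* of $\hat S$ for a cluster $S\subset V=\{1,\dots,n\}$ is

$$\mathrm{adv}(\hat S,S)=\left|\frac{|\hat S\cap S|}{|S|}-\frac{|\hat S\setminus S|}{n-|S|}\right| .$$

*Weak recovery* means that the expected advantage is at least a positive constant. Write $s=|S|/n$ and $x=1_S-s\mathbf 1$, so that $\mathrm{adv}(\hat S,S)=|\langle 1_{\hat S},x\rangle|/(s(1-s)n)$.

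We use $\|\cdot\|$ for Euclidean and operator norms, and $\sigma_i$ for the $i$-th largest singular value. A random vector $y$ with $\|y\|\le1$ is *informative* if $E|\langle y,x\rangle|\ge\alpha\sqrt n$ for a known constant $\alpha>0$.

**Lemma 1** *An informative vector can be rounded to a set with expected advantage at least $\alpha^2/4$.*

**Proof** Set to zero all coordinates with $|y_v|>2/(\alpha\sqrt n)$. Their absolute values sum to at most $\alpha\sqrt n/2$. Multiplying the result by $\alpha\sqrt n/2$ gives $y'\in[-1,1]^n$ with $E|\langle y',x\rangle|\ge\alpha^2n/4$. Put each $v$ into $\hat S$ with probability $(1+y'_v)/2$. Given $y'$, the mean of $\langle1_{\hat S},x\rangle$ is $\langle y',x\rangle/2$. The claim follows from Jensen's inequality and $s(1-s)\le1/4$. ∎

It therefore suffices to compute a constant number of candidate vectors, one of which is informative. The algorithm rounds a random candidate.

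## 3. A Model for a Single Cluster

The model has a cluster $S$, an optional rival set $T$, and a remainder $R$. Either $T$ or $R$ may be empty.

**Definition 1 (Single Cluster Model)** *Fix constants $a>b\ge0$ and $0<f\le\bar f<1$. The vertices are partitioned into $S,T,R$ with $fn\le|S|\le\bar fn$. Each $u\in S\cup T$ has a background rate $b_u\in[0,b]$. Each pair $\{u,v\}$ is an edge of $G$ independently with probability $P_{uv}$, where*

1. *$P_{uv}\ge a/n$ for $u,v\in S$;*
2. *$P_{uv}=b_u/n$ for $u\in S\cup T$ and $v\in R$;*
3. *$P_{uv}\le\min(b_u,b_v)/n$ for $u\in S$ and $v\in T$;*
4. *$P_{uv}\ge\max(b_u,b_v)/n$ for $u,v\in T$.*

*The probabilities inside $R$ are unrestricted.*

The algorithm knows only $G$ and $a,b,f,\bar f$. Probabilities inside $S$, $T$ and $R$ may be as large as one, so the graph may contain hubs, cliques and many short cycles. Three examples show the scope of the model.

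**One Cluster in an Unknown Graph** Take $T=\emptyset$. Then any fixed graph can be placed on $V\setminus S$.

**Many Clusters** Partition $V$ into any number of clusters, with probabilities at least $a/n$ inside clusters and equal to $b/n$ between them. Every cluster of size between $fn$ and $\bar fn$ fits the model with $T=\emptyset$.

**Two Clusters** Take $R=\emptyset$ and $b_u=b$. This includes the generalized planted partition model for undirected graphs with two clusters: probabilities are at least $a/n$ inside the clusters and at most $b/n$ between them.

## 4. Analysing Recovery Above the Bound

Define

$$\delta=f(a-b),\qquad d=b+\delta,\qquad\theta=\delta/d .$$

Condition (1) says that $\delta^2>d$, or $\theta\delta>1$. We assume it throughout this section. Constants depend only on $a,b,f,\bar f$, and $n$ is sufficiently large.

The algorithm first turns each non-edge into an edge with probability $\beta/n$, for a small constant $\beta>0$. This applies one increasing affine map to all $P_{uv}$. So Definition 1 holds with $b+\beta$ in place of $b$, and (1) persists. After renaming, we may assume

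$$P_{uv}\ge\beta/n\ \text{ for all pairs},\qquad 0<\beta\le b. \tag{2}$$

The argument has three steps. We first show that every rule for selecting paths either retains the signal of $S$ or reveals $S$ through its response to an inserted edge. This leaves us free to select paths so as to control the noise, and the second step gives two deterministic tools for doing so. The third step builds the rules.

### 4.1. The Signal of Selected Paths

From $G$ we generate a random *state* $\omega_e$ for each pair $e$, independently across pairs. Fix a constant length $N$. For each $i\le N$ and each ordered pair $(u,v)$, one state is *designated*. It occurs with probability $\pi_iP_{uv}$, where $\pi_i\in(0,1]$ is a constant.

A *route* is a sequence $\gamma=(\gamma_0,\dots,\gamma_N)$ of distinct vertices. Its $i$-th step is *present* if $(\gamma_{i-1},\gamma_i)$ is in its designated state. We abbreviate $P_i=P_{\gamma_{i-1}\gamma_i}$ and $\bar\pi=\pi_1\cdots\pi_N$.

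A *selection rule* maps $\omega$ to a set $\mathcal C(\omega)$ of routes whose steps are all present. It may use independent randomness, which is held fixed when $\omega$ is modified. Let $M_{uv}$ count the selected routes from $u$ to $v$. Let $\omega^\gamma$ be $\omega$ with all steps of $\gamma$ made present, and put

$$h(\gamma)=\bar\pi\,\Pr(\gamma\in\mathcal C(\omega^\gamma)).$$

We probe the rule as follows. Take a sequence $p=(p_0,\dots,p_{i-1})$ with $1\le i\le N$. For each further vertex $v$ separately, put $(p_{i-1},v)$ into the state designated for step $i$, rerun the rule, and collect the selected routes that begin with $(p,v)$. Let $\mathcal C_p$ be the union of these collections. The *probe vectors* are

$$y^p=\sum_{\gamma\in\mathcal C_p}e_{\gamma_i},\qquad z^p=\sum_{\gamma\in\mathcal C_p}e_{\gamma_N}.$$

Summing over sequences of all these lengths, let

$$\mathcal E=\frac1n\,E\sum_p\big(|\langle y^p,x\rangle|+|\langle z^p,x\rangle|\big).$$

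Finally, define the *strength* $\Gamma$ of the rule by

$$\Sigma=\sum_{\gamma\subset S}h(\gamma)\prod_{i=1}^N\Big(P_i-\frac bn\Big),\qquad \Gamma=\max\big\{\Sigma,\ \theta^N E[1_S^\top M\mathbf 1]\big\}.$$

**Lemma 2** *Every selection rule satisfies $E[1_S^\top Mx]\ge(1-\bar f)\Gamma-C\mathcal E$, for a constant $C$ that may depend on $N$.*

**Proof** The configuration $\omega^\gamma$ is independent of the states of the pairs on $\gamma$. So, with $p=(\gamma_0,\dots,\gamma_{i-1})$,

$$\Pr(\gamma\in\mathcal C(\omega))=h(\gamma)\prod_jP_j,\qquad \Pr(\gamma\in\mathcal C_p)=\pi_i^{-1}h(\gamma)\prod_{j\ne i}P_j. \tag{3}$$

Hence, for bounded deterministic coefficients $c(p)$ and for $t\in\{i,N\}$,

$$\frac1n\sum_\gamma c(p)\,h(\gamma)\,x_{\gamma_t}\prod_{j\neq i}P_j=O(\mathcal E). \tag{4}$$

Put $b_u=0$ for $u\in R$, and let $Q_j=P_j-b_{\gamma_{j-1}}/n$. By (2), $|Q_j|\le(b/\beta)P_j$. Also,

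$$\prod_jP_j-\prod_jQ_j=\sum_{i=1}^N\Big(\prod_{j<i}Q_j\Big)\frac{b_{\gamma_{i-1}}}{n}\prod_{j>i}P_j .$$

Applying (4) with $t=N$ to each term gives

$$E[1_S^\top Mx]=\sum_{\gamma:\,\gamma_0\in S}h(\gamma)\,x_{\gamma_N}\prod_jQ_j+O(\mathcal E).$$

Every summand is nonnegative. If the route enters $R$, its first step into $R$ has $Q_j=0$. Otherwise $Q_j\ge0$ on steps inside $S$ or inside $T$, and $Q_j\le0$ on steps between them, so the product is zero or has the sign of $x_{\gamma_N}$. Keeping only the routes inside $S$, we get

$$E[1_S^\top Mx]\ge(1-s)\Sigma-O(\mathcal E). \tag{5}$$

Next, for every $u\in S$ and $v\ne u$,

$$\Big(P_{uv}-\frac bn\Big)1_S(v)\ \ge\ \theta\Big(P_{uv}+\frac{b}{sn}x_v\Big). \tag{6}$$

For $v\notin S$ the right side is $\theta(P_{uv}-b/n)\le0$. For $v\in S$ we have $P_{uv}-b/n\ge(a-b)/n$, so the bracket on the right is

$$\Big(P_{uv}-\frac bn\Big)+\frac b{sn}\le\Big(P_{uv}-\frac bn\Big)\Big(1+\frac b\delta\Big)=\frac1\theta\Big(P_{uv}-\frac bn\Big).$$

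Define

$$\Sigma_i=\sum_{\gamma:\,\gamma_0,\dots,\gamma_i\in S}h(\gamma)\prod_{j\le i}\Big(P_j-\frac bn\Big)\prod_{j>i}P_j .$$

Using (6) at step $i$ and then (4) with $t=i$ gives $\Sigma_i\ge\theta\Sigma_{i-1}-O(\mathcal E)$. Since $\Sigma_0=E[1_S^\top M\mathbf 1]$ and $\Sigma_N=\Sigma$, we have $\Sigma\ge\Gamma-O(\mathcal E)$. Together with (5), this proves the lemma. ∎

Call a polynomial-time rule *bounded* if the entries of its probe vectors are $O(1)$, and if one can efficiently list $O(n)$ sequences that include every $p$ with $\mathcal C_p\ne\emptyset$. Pad this list to a fixed length $O(n)$. The *probe candidate* is one of the two probe vectors of a random entry, chosen at random and divided by a suitable multiple of $\sqrt n$. It is informative if $\mathcal E=\Omega(n)$.

The other candidates are singular vectors. For any matrix $B$ with right singular vectors $v_1,v_2,\dots$,

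$$1_S^\top Bx\le\sigma_{r+1}(B)\,n+\|B\|\sqrt n\sum_{i\le r}|\langle v_i,x\rangle|. \tag{7}$$

So we seek a bounded rule for which $(1-\bar f)\Gamma/n$ exceeds all but a constant number of the singular values of $M$.

### 4.2. Two Tools for Controlling Noise

The first tool discards paths that pass through regions of fast growth. Fix $\rho\ge1$, $L\ge1$ and an integer $\ell$. Let $F$ be a graph on $V$ with degrees at most $\Delta$ and no cycle of length at most $g$.

We define *tame* paths by induction on their length. A path of length $j$ is tame if, for every interior vertex $v$ and every $1\le i<j$, at most $L\rho^i$ tame paths of length $i$ start at $v$ with an edge that is not on the path. Reversals and subpaths of tame paths are tame. Let $X_j$ be the symmetric matrix that counts tame paths of length $j$ between pairs of vertices. Clearly $\|X_j\|\le\Delta^j$.

The next proof uses the decomposition behind the inequality of Haagerup (1979).

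**Lemma 3** *Let $1\le j\le\ell$, let $q\ge1$ be an integer, and let $g\ge2q\ell+1$. At most $4^{-q}n$ eigenvalues of $X_j$ have absolute value above*

$$\tau_j=2(\ell+1)\Delta\ell L\rho^{j/2}.$$

**Proof** Fix a tame path of length $i\le\ell$. Any other tame path of that length with the same first edge leaves it at an interior vertex and continues as a shorter tame path. So at most $1+\sum_{t=1}^{i-1}L\rho^t\le\ell L\rho^i$ tame paths of length $i$ share that first edge. Therefore at most $\Delta\ell L\rho^i$ of them start at any vertex.

Fix a vertex $o$. The ball of radius $qj$ around $o$ is a tree. Let $\tilde X$ count the tame paths of length $j$ inside this ball, so that $X_j^qe_o=\tilde X^qe_o$. Split $\tilde X$ into $j+1$ matrices according to the position $i$ at which a path is closest to $o$.

Each of these matrices has one block for each possible closest vertex $w$. The rows of this block are descendants of $w$ at depth $i$, and its columns are descendants at depth $j-i$. Different blocks thus share no rows and no columns. A block has entries in $\{0,1\}$ and at most $(\Delta\ell L)^2\rho^j$ ones. Bounding its norm by its Frobenius norm gives $\|\tilde X\|\le\tau_j/2$.

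Summing over $o$ gives $\operatorname{tr}X_j^{2q}\le n(\tau_j/2)^{2q}$, which implies the claim. ∎

Lemma 3 still allows a small linear number of large eigenvalues. The second tool serves to reduce this number to a constant. It forbids a few edges at each vertex, so that two given subspaces interact in only a few directions. Trimming a graph until few outlying eigenvalues remain is an idea of Mohanty et al. (2024). Our potential combines the log-determinant regularizer used by Christiano (2014) with the eigenvalue cap of Warmuth and Kuzmin (2008).

**Lemma 4** *For $\zeta,\xi\in(0,1)$ there are an integer $r$ and $\eta>0$ with the following property. Let $\mathcal U,\mathcal V\subset\mathbb R^n$ be subspaces of dimension at most $\eta n$, with orthogonal projections $\Pi_{\mathcal U},\Pi_{\mathcal V}$. Starting from $A=0$, process the rows $u=1,\dots,n$ in order. A polynomial-time filter, knowing only the subspaces and the earlier rows, forbids at most $\xi n$ columns for row $u$. Then at most one entry $A_{uv}$, in a column that is not forbidden, is set to one. However these entries are chosen, the final matrix satisfies*

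$$\sigma_r(\Pi_{\mathcal U}A\Pi_{\mathcal V})\le2\zeta .$$

**Proof** Put $\mu=\zeta\xi/8$ and $r=\lceil32/(\xi\zeta^2)\rceil$. We work in $\mathbb R^{2n}$ and write $\bar v=n+v$. Let $\Pi$ project onto $\mathcal U\oplus\mathcal V$. Define

$$\mathcal Z=\Big\{I+Y:\ 0\preceq Y\preceq\frac nr\Pi,\ \operatorname{tr}Y\le n\Big\},\qquad \Phi(H)=\max_{Z\in\mathcal Z}\ \big(\mu\langle H,Z\rangle+\ln\det Z\big).$$

Start with $H=0$. Whenever $A_{uv}$ is set to one, add to $H$ the matrix

$$J=e_ue_{\bar v}^\top+e_{\bar v}e_u^\top-\zeta e_ue_u^\top.$$

At row $u$, let $Z=I+Y$ be the current maximizer. Forbid $v$ if $Z_{\bar v\bar v}>\zeta/(2\mu)$ or $Z_{u\bar v}>\zeta Z_{uu}/4$. We have

$$\sum_vZ_{\bar v\bar v}\le2n,\qquad \sum_vZ_{u\bar v}^2\le(Y^2)_{uu}\le\frac nrZ_{uu}^2 .$$

So at most $4\mu n/\zeta+16n/(r\zeta^2)\le\xi n$ columns are forbidden.

We claim that $\Phi$ never increases. If $v$ is allowed, then

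$$\det(I-\mu ZJ)=1+\mu\zeta Z_{uu}-2\mu Z_{u\bar v}-\mu^2(Z_{uu}Z_{\bar v\bar v}-Z_{u\bar v}^2)\ge1 .$$

Since $J$ has only one positive eigenvalue, this implies $Z^{-1}-\mu J\succ0$. Optimality of $Z$ gives $\langle\mu H+Z^{-1},Z'-Z\rangle\le0$ for all $Z'\in\mathcal Z$. Therefore

$$\begin{aligned}
\mu\langle H+J,Z'\rangle+\ln\det Z'
&\le\mu\langle H,Z\rangle+2n-\langle Z^{-1}-\mu J,Z'\rangle+\ln\det Z'\\
&\le\mu\langle H,Z\rangle-\ln\det(Z^{-1}-\mu J)\ \le\ \Phi(H).
\end{aligned}$$

The second inequality maximizes over all $Z'\succ0$. This proves the claim. For small $\eta$, the final $H$ thus satisfies

$$\Phi(H)\le\Phi(0)\le2\eta n\ln\Big(1+\frac1{2\eta}\Big)\le\frac{\mu\zeta n}{4}.$$

Suppose that $\sigma=\sigma_r(\Pi_{\mathcal U}A\Pi_{\mathcal V})$ is positive. Let $(y_i,z_i)$ be the top $r$ pairs of singular vectors. Put $w_i=(y_i,z_i)/\sqrt2$ and $Y=\frac nr\sum_iw_iw_i^\top$. Then $I+Y\in\mathcal Z$, $w_i^\top Hw_i\ge\sigma-\zeta/2$, and $\operatorname{tr}H\ge-\zeta n$. Hence $\Phi(H)\ge\mu n(\sigma-3\zeta/2)$, which gives $\sigma\le2\zeta$. ∎

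We count eigendecompositions as exact polynomial-time operations. The concave maximization above need not be exact: an error of $1/n$ in the optimality condition adds at most $1$ to the final bound on $\Phi$.

### 4.3. Clusters with Many Vertices of High Degree

If many vertices of $S$ have high degree, routes of length one suffice.

**Lemma 5** *For every constant $\epsilon\in(0,1)$ there are a constant $D$ and a constant number of polynomial-time candidates with the following property. If at least $\epsilon|S|$ vertices of $S$ have expected degree above $D$, then one of the candidates is informative.*

**Proof** Put $\lambda=\epsilon f/4$. Make each vertex a *leader* independently with probability $1/D$. Make each other vertex a *source* with probability $1/4$, and a *target* otherwise. Let $U$ be the set of non-leaders adjacent to a leader. Divide $U$ into cells according to the smallest adjacent leader. Let $\mathcal U$ be the space of vectors that vanish outside $U$ and are constant on cells.

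Run the filter with $\mathcal V=\mathcal U$, with $\xi=\lambda/5$, and with a constant $\zeta$ chosen below. Each source $u\in U$ in turn selects its edge to the smallest adjacent target in $U$ that is neither forbidden nor already taken, if there is one. If there are more than $2n/D$ leaders, nothing is selected. With the states "edge" and "non-edge", this is a bounded rule with $N=1$, $\pi_1=1$ and $\|M\|\le1$.

A vertex of expected degree above $D$ has an adjacent leader with probability at least $1-1/e$. So $E|U\cap S|\ge2\lambda n$ when $D\ge5$, and $|U\cap S|\ge\lambda n$ with probability at least $\lambda$. On this event, up to probability $o(1)$:

- there are at most $2n/D$ leaders;
- $U\cap S$ contains at least $\lambda n/5$ sources;
- the targets in $U$ outnumber the sources in $U$ by at least $2\lambda n/5$.

Each source in $U$ then has at least $\lambda n/5$ targets available, and its pairs to them have not yet been examined. By (2), it selects an edge with probability at least $1-e^{-\beta\lambda/5}$. Hence $(1-\bar f)\Gamma\ge c_0n$, for a constant $c_0\in(0,1)$ that does not depend on $D$ or $\zeta$.

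Choose $\zeta=c_0/8$, and let $r,\eta$ come from Lemma 4. Then choose $D\ge5$ with $2/D\le\eta$ and $2\sqrt{b/D}\le c_0/4$.

In expectation, at most $bn/D$ vertices are adjacent to a leader on the other side of the cut $(S,V\setminus S)$. So the restrictions of $1_S$ and $x$ to $U$ have expected distance at most $\sqrt{bn/D}$ from $\mathcal U$. Since $M$ is supported on $U\times U$, Lemma 2 gives

$$E[1_S^\top\Pi_{\mathcal U}M\Pi_{\mathcal U}x]\ge E[1_S^\top Mx]-2n\sqrt{b/D}\ge\tfrac34c_0n-C\mathcal E .$$

On the other hand, $\sigma_r(\Pi_{\mathcal U}M\Pi_{\mathcal U})\le c_0/4$. By (7), the probe candidate or one of the top $r$ right singular vectors of $\Pi_{\mathcal U}M\Pi_{\mathcal U}$ is informative. ∎

### 4.4. Clusters with Mostly Bounded Degrees

Here we join tame paths into chains, using a few edges that are set aside and passed through the filter. Counting self-avoiding paths follows Massoulié (2014) and Mossel et al. (2018), although our paths have constant length.

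**Constants** Since $\theta\delta>1$, we can fix $\rho$ with

$$\theta^{-2}<\rho<\delta^2 . \tag{8}$$

This is the only use of (1). The left inequality will handle graphs in which paths multiply faster than $\rho$, and the right inequality will handle the rest. Fix the other constants in this order:

1. Choose $\epsilon\in(0,1/8)$ with $(1-\epsilon)(1-4\epsilon)\delta\ge e^{2\epsilon}\sqrt\rho$.
2. Take $D$ from Lemma 5, and put $\Delta=\lceil D/\epsilon\rceil+2$.
3. Put $\kappa=\epsilon\min\{1,\ln(\theta\sqrt\rho)/\ln\Delta\}$ and $m=\lceil(\ln\Delta)/\kappa\rceil$.
4. Take $\ell$ large. Put $L=e^{\epsilon\ell}$, $\pi=\ell^{-3}$, $\Lambda=\Delta^\ell$ and $\zeta=\Lambda^{-m}/4$.
5. Take $\xi$ small, and let $r,\eta$ come from Lemma 4.
6. Choose $q$ with $(m+1)4^{-q}\le\eta$, and put $g=\max\{2q\ell+1,\ \ell^2,\ (m+1)(\ell+1)\}$.

**States** Each edge of $G$ independently becomes *ordinary* with probability $1-\epsilon$. For each layer $i\le m$ and each of its two directions, it instead becomes an *arc* of that layer and direction with probability $\pi$. All remaining pairs, whether edges or not, are *blank*. For large $\ell$, each pair is blank with probability at least $\epsilon/2$.

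Let $F_0$ consist of the ordinary edges whose two ends have ordinary degree at most $\Delta$. Delete from $F_0$ every edge on a cycle of length at most $g$, and call the result $F$.

**The Rule for Length $j$** Fix $1\le j\le\ell$. Put $N=(m+1)j+m$ and $\tau=\tau_j$. Write the matrix $X=X_j$ of $F$ as $X'+X''$, where $X''$ carries the eigenvalues of absolute value above $\tau$. We construct matrices $A_1,\dots,A_m$ in turn, and set

$$M_0=X,\quad M_i=XA_iM_{i-1},\qquad M_0'=X',\quad M_i'=X'A_iM_{i-1}',\qquad K_i=M_i-M_i' .$$

Since $K_i=X''A_iM_{i-1}+X'A_iK_{i-1}$, Lemma 3 gives $\operatorname{rank}K_i\le(i+1)4^{-q}n\le\eta n$.

To construct $A_i$, run the filter with the column spaces of $X''$ and $K_{i-1}$ as $\mathcal U$ and $\mathcal V$. At row $u$, let $B_{i,u}$ consist of the forbidden columns and of the vertices within distance $N$ of $u$ in the graph formed by $F$ and all arcs accepted so far. Accept an arc $(u,v)$ of layer $i$, and set $(A_i)_{uv}=1$, if

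- it is the only arc of layer $i$ leaving $u$;
- no $u'<u$ has an arc of layer $i$ to $v$;
- $v\notin B_{i,u}$.

Each $A_i$ has at most one nonzero entry per row and column. Hence $\|A_i\|\le1$ and $|B_{i,u}|\le\xi n+O(1)\le2\xi n$.

The rule selects all walks made of $m+1$ tame paths of length $j$, joined by accepted arcs of layers $m,m-1,\dots,1$ in this order. We call the corresponding parts of any route its *segments* and *links*. The designated states are "ordinary" on segments and the appropriate arc on each link.

These walks never backtrack. Moreover, $F$ together with the accepted arcs has no cycle of length at most $N$, because the last arc on such a cycle would have been rejected. So the selected walks are routes, and their count matrix is $M=M_m$.

**Lemma 6** *The rule for length $j$ is bounded. It always satisfies $\|M\|\le\Lambda^{m+1}$ and*

$$\sigma_{mr+1}(M)\le\nu_j:=(2m+2)\Lambda\tau_j^m .$$

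**Proof** The first bound follows from $\|X\|\le\Lambda$. For the second, write

$$K_i=X''A_iM'_{i-1}+X'A_iK_{i-1}+X''A_iK_{i-1}.$$

The first term has norm at most $\Lambda\tau^i$. By Lemma 4 and $\|K_{i-1}\|\le2\Lambda^i$, the last term is within norm $4\zeta\Lambda^{i+1}\le\Lambda$ of a matrix of rank less than $r$. Hence

$$\sigma_{ir+1}(K_i)\le\tau\,\sigma_{(i-1)r+1}(K_{i-1})+2\Lambda\tau^i .$$

Since $\|K_0\|\le\Lambda$, induction gives $\sigma_{mr+1}(K_m)\le(2m+1)\Lambda\tau^m$. Adding $\|M'_m\|\le\Lambda\tau^m$ proves the bound.

For boundedness, call an ordinary edge *eligible* if both ends have ordinary degree at most $\Delta+1$. Call an arc eligible if, in the vertex order, it is among the first two arcs of its layer out of its tail and among the first two into its head. A probe changes only one pair. So every step of a route in $\mathcal C_p$, except the inserted one, is eligible in $\omega$. For each step index, a vertex has at most $\Delta+1$ eligible steps in each direction. Thus only $O(n)$ sequences $p$ need to be listed, and every entry of a probe vector is at most $(\Delta+1)^N$. ∎

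We next show that the filter removes little of the signal. Call a route $\gamma$ *clean* if, in $\omega^\gamma$, its segments are tame paths of $F$ and no end of one of its links meets any other arc. Put

$$h_0(\gamma)=\bar\pi\Pr(\gamma\text{ is clean}),\qquad w(\gamma)=\Big(\frac\beta n\Big)^m\prod_{\text{segment steps }i}P_i .$$

**Lemma 7** $\displaystyle\sum_\gamma w(\gamma)\,\big(h_0(\gamma)-h(\gamma)\big)_+\le\frac{4m\beta\Delta^N}{\epsilon}\,\xi n .$

**Proof** A clean route is selected in $\omega^\gamma$ unless, for some layer $i$, its link $(u,v)$ of that layer has $v\in B_{i,u}$. Let $\mathcal B_i(\gamma)$ be the event that $\gamma$ is clean and this happens at layer $i$.

Let $\tilde\omega$ be $\omega^\gamma$ with the pair $\{u,v\}$ made blank. The arc $(u,v)$ plays no role before $B_{i,u}$ is computed. So $F$ and $B_{i,u}$ are the same in $\tilde\omega$ and $\omega^\gamma$. The event $\omega=\tilde\omega$ is independent of $\omega^\gamma$, and by (2) its probability is at least $\frac{\epsilon n}{2\beta}\bar\pi w(\gamma)$. Therefore

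$$\sum_\gamma\bar\pi w(\gamma)\Pr(\mathcal B_i(\gamma))\le\frac{2\beta}{\epsilon n}\,E\,\#\{\gamma:\ \omega=\tilde\omega\text{ and }\mathcal B_i(\gamma)\}.$$

For a given $\omega$, there are at most $2\xi n^2$ pairs $(u,v)$ with $v\in B_{i,u}$. Each extends to at most $\Delta^N$ of the routes counted, because the segments lie in $F$ and every other link is the only arc at its ends. Summing over $i$ completes the proof. ∎

**Lemma 8** *Suppose that fewer than $\epsilon|S|$ vertices of $S$ have expected degree above $D$. Then for some $j\le\ell$, the rule for length $j$ satisfies $(1-\bar f)\Gamma\ge2\nu_jn$.*

**Proof** We show that for some $j$,

$$\Gamma/n\ \ge\ \ell^{-C_1}\big(e^{\kappa\ell}\tau_j\big)^{m+1}-C_2\xi-o(1). \tag{9}$$

Here $C_1$ depends only on constants chosen before $\ell$, and $C_2$ only on constants chosen before $\xi$. This suffices. Indeed $e^{\kappa\ell m}\ge\Lambda$, so for large $\ell$ the first term exceeds $3\nu_j/(1-\bar f)$, and we then take $\xi$ small.

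Call a vertex *$j$-heavy* if more than $L\rho^j$ tame paths of length $j$ in $F$ start at it.

*Case 1: for some $j<\ell$, the expected number of $j$-heavy vertices in $S$ is at least $\epsilon|S|/\ell$.*

Then $\Delta^j>L$, so $j>\epsilon\ell/\ln\Delta$ and $(\theta\sqrt\rho)^j\ge e^{\kappa\ell}$. The expected number of tame paths of length $j$ that start in $S$ is at least $W_0=\epsilon fL\rho^jn/\ell$. Let $W$ count those whose two ends meet no arc. We claim that $EW\ge W_0/2$ for large $\ell$.

By the Chernoff bound, a vertex of expected degree above $\ell^2$ has ordinary degree at most $\Delta$ with probability at most $e^{-\ell^2/16}$. Paths with such an end contribute at most $2n\Delta^\ell e^{-\ell^2/16}\le W_0/4$ in expectation. Given the ordinary edges, a pair $e$ is an arc with probability at most $2m\pi P_e/\epsilon$. So any other vertex meets an arc with conditional probability at most $2m/(\epsilon\ell)\le1/6$. The claim follows.

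Now take $m+1$ of the paths counted by $W$ as the segments of a route. For all but $O(n^m)$ choices, they are vertex-disjoint and no pair to be used as a link is an ordinary edge. Inserting the links then leaves $F$ unchanged, and the route is clean. By independence and Jensen's inequality,

$$\sum_{\gamma:\,\gamma_0\in S}w(\gamma)h_0(\gamma)\ge\Big(\frac{\pi\beta}n\Big)^m\big((EW)^{m+1}-O(n^m)\big).$$

By (2) and (3), $E[1_S^\top M\mathbf 1]\ge\sum_{\gamma_0\in S}w(\gamma)h(\gamma)$. Lemma 7 now gives

$$\Gamma/n\ge(\theta\pi\beta)^m\Big(\frac{\epsilon f}{2\ell}L(\theta\rho)^j\Big)^{m+1}-C_2\xi-o(1).$$

Since $L(\theta\rho)^j\ge e^{\kappa\ell}L\rho^{j/2}$, this implies (9).

*Case 2: there is no such $j$.*

We use the rule for length $\ell$. Call a vertex of $S$ *good* if it has ordinary degree at most $\Delta-2$, meets no arc, and is not $j$-heavy for any $j<\ell$. A vertex of expected degree at most $D$ fails the first condition with probability at most $\epsilon$, and the second with probability at most $2m\pi D\le\epsilon$. So the expected number of good vertices is at least $(1-4\epsilon)|S|$.

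Consider a route of good vertices whose pairwise distances in $F_0$ exceed $g$. We claim that it is clean. All its pairs are blank in $\omega$. Inserting its segments keeps the ordinary degrees of its vertices at most $\Delta$, and creates no cycle of length at most $g$ in $F_0$. So the new graph $F$ is the old one together with the segments.

Let $v$ be an interior vertex of a segment. Consider a path of length less than $\ell$ that leaves $v$ by an old edge. By the recursive definition, its tameness depends only on non-backtracking walks of length at most $\ell^2$ that start with this edge. These walks neither return to $v$ nor meet another vertex of the route. So the insertion does not change which of these paths are tame. Since $v$ is not heavy, the segments are tame. No vertex of the route meets an old arc, so the route is clean.

Only $O(n^N)$ sequences violate the distance condition. By Jensen's inequality,

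$$\sum_{\gamma\subset S}h_0(\gamma)\ge(1-\epsilon)^{(m+1)\ell}\pi^m\big((1-4\epsilon)fn\big)^{N+1}-O(n^N).$$

We have $\Sigma\ge((a-b)/n)^N\sum_{\gamma\subset S}h(\gamma)$. Also $((a-b)/n)^N\le(a/\beta)^mw(\gamma)$ for every route inside $S$. Lemma 7 therefore gives

$$\Sigma/n\ge(1-4\epsilon)^{m+1}f(\pi\delta)^m\big((1-\epsilon)(1-4\epsilon)\delta\big)^{(m+1)\ell}-C_2\xi-o(1).$$

By the choice of $\epsilon$, we have $((1-\epsilon)(1-4\epsilon)\delta)^\ell\ge e^{\epsilon\ell}L\rho^{\ell/2}$. This again implies (9). ∎

### 4.5. The Recovery Bound

The two ranges of degrees together give the main result.

**Theorem 1** *Let $a>b\ge0$ and $0<f\le\bar f<1$ be constants with $f^2(a-b)^2>fa+(1-f)b$. There are constants $c>0$ and $n_0$ and a randomized polynomial-time algorithm, depending only on these four numbers, with the following property. For every instance of Definition 1 with $n\ge n_0$, the output $\hat S$ satisfies*

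$$E[\mathrm{adv}(\hat S,S)]\ge c .$$

**Proof** The algorithm forms the candidates of Lemma 5. For each $j\le\ell$, it also forms the probe candidate and the top $mr$ right singular vectors $v_i$ of $M$ for the rule for length $j$. It rounds a random candidate by Lemma 1. The number of candidates is constant, so it remains to show that one of them is informative.

If at least $\epsilon|S|$ vertices of $S$ have expected degree above $D$, this is Lemma 5. Otherwise take $j$ from Lemma 8. Lemmas 2 and 6 and inequality (7) give

$$2\nu_jn-C\mathcal E\ \le\ E[1_S^\top Mx]\ \le\ \nu_jn+\Lambda^{m+1}\sqrt n\sum_{i\le mr}E|\langle v_i,x\rangle| .$$

So either $\mathcal E=\Omega(n)$ and the probe candidate is informative, or some $v_i$ is informative. All constants are uniform over the model. ∎

A probe needs at most $n$ runs of a rule. The exponent of the running time is therefore absolute, and only the leading constant depends on the parameters.

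For an example, take $a=30$ and $b=6$. Condition (1) becomes $f>1/8$. A homogeneous model with eight equal clusters lies exactly at its Kesten–Stigum threshold. Theorem 1 shows that a cluster holding $13\%$ of the vertices, with boundary probability $6/n$, is weakly recoverable whatever fixed graph is placed on the other $87\%$.

### 4.6. Application: Planted Partitions with Dependent Edges

In citation networks, edges within a field are far from independent, since authors copy reference lists and cite their collaborators. Joachims and Hopcroft (2005) asked whether the independence assumption of their model can be relaxed. Theorem 1 allows any dependent structure to be added inside the clusters, provided that it does not react to the underlying random edges.

**Corollary 1** *Let $V$ be partitioned into any number of clusters. Let $G_0$ have independent edges, with probabilities at least $a/n$ inside clusters. Assume one of the following:*

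- *all between-cluster probabilities have the same value, which is at most $b/n$;*
- *there are two clusters, and all between-cluster probabilities are at most $b/n$.*

*Let $G_1$ be any random graph that is independent of $G_0$ and has all its edges inside clusters. If (1) holds and $n\ge n_0$, then the algorithm of Theorem 1, run on $G_0\cup G_1$, has expected advantage at least $c$ for every cluster of size between $fn$ and $\bar fn$.*

**Proof** Condition on $G_1$, which sets some within-cluster probabilities to one. In the first case apply Theorem 1 with $T=\emptyset$. In the second apply it with $R=\emptyset$ and $b_u=b$. ∎

For $k$ equal clusters, the first case gives the condition $(a-b)^2>k(a+(k-1)b)$. In the second case the advantage is the same for both clusters, so it is enough that the larger one satisfies (1).

## 5. How Reliable Is the Recovery?

Theorem 1 bounds an expectation, so it might seem that the algorithm works on only a small fraction of the graphs. Repetition rules this out.

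We use the reverse hypercontractive inequality of Mossel et al. (2013). On a finite product probability space, let $\mathcal N$ be the operator that resamples each coordinate independently with probability $\alpha$. If $q<p<1$ and $1-\alpha\le(1-p)/(1-q)$, then $\|\mathcal N\psi\|_q\ge\|\psi\|_p$ for all $\psi\ge0$.

**Theorem 2** *Under the assumptions of Theorem 1, there is a constant $c'>0$ with the following property. For every $\varepsilon>0$ there is a polynomial-time algorithm that outputs a list of sets whose length does not depend on $n$. For large $n$, with probability at least $1-\varepsilon$, one of these sets has advantage at least $c'$ for $S$.*

**Proof** In each run, delete each edge with probability $\beta'$, add each non-edge with probability $\beta'/n$, and apply the algorithm of Theorem 1 to the result. For small $\beta'>0$, the perturbed graph follows Definition 1 with parameters $(1-\beta')a$ and $b+\beta'$, and these satisfy (1). Let $2c'$ be the constant that Theorem 1 gives for them.

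Write $G=G_0\cup G_1$, where the two graphs are independent and $G_0$ has edge probabilities $\min(P_{uv},a/n)$. Given $G_1$, the graph $G$ still follows Definition 1. We condition on $G_1$, so that each pair that remains random has probability at most $a/n$. Let $\varphi(G)$ be the probability that a run on $G$ has advantage at least $c'$. Then $E\varphi\ge c'$.

Consider one random pair, and let $\nu$ be its law after the perturbation. Whatever its value in $G$, its conditional law after the perturbation is at least $\alpha\nu$, where $\alpha=\beta'/(a+1)$. So the perturbation kernel equals $\alpha\nu+(1-\alpha)K$, for a kernel $K$ that also maps the law of the pair to $\nu$. Equivalently, we resample the pair with probability $\alpha$ and then apply $K$. It follows that $\varphi=\mathcal N\psi$ for some $\psi\in[0,1]$ with $E\psi\ge c'$.

Take $p=\alpha/2$ and $q=-p$. Reverse hypercontractivity gives

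$$E\varphi^{-p}\le1/E\psi^p\le1/c' .$$

Hence $\Pr(\varphi\le t)\le t^p/c'$. Choose $t$ so that this is at most $\varepsilon/2$, and make $\lceil t^{-1}\ln(2/\varepsilon)\rceil$ independent runs. ∎

In Corollary 1 there are at most $1/f$ clusters of the required size. By the union bound, one list of constant length serves all of them.

## 6. Can the Bound Be Improved?

Consider two blocks of fractions $f$ and $1-f$. Use probability $a/n$ inside the first block, $b/n$ between the blocks, and $a'/n$ inside the second, where

$$a'=b+\frac{f(a-b)}{1-f}.$$

This is an instance of Definition 1. When $f\ge1/2$ we have $a'\ge a$, so it is also an instance of Corollary 1. Both blocks have expected degree $d+o(1)$, and the matrix of expected numbers of neighbors has limiting eigenvalues $d$ and $\delta$. The Kesten–Stigum condition for this block model is therefore $\delta^2>d$, which is exactly (1).

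For $f=1/2$ and $\bar f>1/2$, this makes Theorem 1 optimal among all algorithms. Give the vertices independent uniform labels $\chi_v\in\{\pm1\}$, and let $S$ be the larger block. Mossel et al. (2015) prove that if $(a-b)^2\le2(a+b)$, then $E[\chi_u\chi_v\mid G]\to0$ in probability for $u\ne v$. It follows that $E\langle1_{\hat S},\chi\rangle^2=o(n^2)$ for every estimator, so the expected advantage tends to zero.

For general $f$ we claim no unconditional lower bound. Improving (1) in polynomial time would beat the Kesten–Stigum threshold in an ordinary block model. This is conjectured to be impossible (Decelle et al., 2011), and Sohn and Wein (2025) prove a corresponding lower bound for low-degree polynomial estimators.

## 7. Conclusions and Future Work

We showed that the Kesten–Stigum condition can be applied to one cluster at a time. Above it, a cluster of linear size with a uniform random boundary is weakly recoverable in polynomial time. Neither additional internal edges nor the graph on the other vertices can prevent this, as long as they are independent of the random edges at the cluster. For two clusters, the boundary probabilities need only be bounded above.

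The main case left open is that of three or more clusters whose between-cluster probabilities vary arbitrarily below $b/n$. The only step of the proof that fails there is the sign argument leading to (5). The results also require constant $a$, $b$ and $f$, and the guaranteed advantage is very small. It remains to find the best achievable advantage, and a practical algorithm that attains the same bound.

## References

Abbe, E., & Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Communications on Pure and Applied Mathematics*, *71*.

Bhaskara, A., Jha, A. V., Kapralov, M., Manoj, N. S., Mazzali, D., & Wrzos-Kaminska, W. (2024). On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

Bordenave, C., Lelarge, M., & Massoulié, L. (2015). Non-backtracking spectrum of random graphs: Community detection and non-regular Ramanujan graphs. *FOCS*.

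Charikar, M., Steinhardt, J., & Valiant, G. (2017). Learning from untrusted data. *STOC*.

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Decelle, A., Krzakala, F., Moore, C., & Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, *84*.

Ding, J., d'Orsi, T., Nasser, R., & Steurer, D. (2021). Robust recovery for stochastic block models. arXiv:2111.08568.

Feige, U., & Kilian, J. (2001). Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, *63*.

Guédon, O., & Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, *165*.

Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, *50*.

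Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A., & Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.

Joachims, T., & Hopcroft, J. (2005). Error bounds for correlation clustering. *ICML*.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mohanty, S., Raghavendra, P., & Wu, D. X. (2024). Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921.

Moitra, A., Perry, W., & Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.

Mossel, E., Neeman, J., & Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, *162*.

Mossel, E., Neeman, J., & Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica*, *38*.

Mossel, E., Oleszkiewicz, K., & Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*, *23*.

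Sohn, Y., & Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Steinhardt, J., Charikar, M., & Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.

Warmuth, M. K., & Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, *9*.
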